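# Probabilistic model predictive safety certification under local model error bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Probabilistic model predictive safety certification (PMPSC) tightens the constraints by a robust tube for the model error and a probabilistic tube for the noise. Its guarantee assumes a globally bounded model error, whereas its design procedure bounds the error only on a compact set. This paper studies what remains of the certificate under the local bound, for i.i.d. zero-mean noise and arbitrary learning inputs. For linear model errors and covariance ellipsoids, the Gaussian and Chebyshev probability levels hold unchanged. For piecewise affine errors, the violation probability can be arbitrarily close to one. For errors of at most linear growth, under a gain condition and a tail bound that covers Gaussian noise in dimension at least two, the design risk $\delta$ grows by at most the factor $M\ge1$ that solves $M\log M-M+1=\kappa$. The number $\kappa$ is read off the constraint tightenings. For $\kappa\ge1$, this factor is optimal over the noise laws satisfying the tail bound. An extra margin of second order in the tube sizes ensures $\kappa\le1$. Designing for risk $\delta/\mathrm e$ then restores the certificate, provided that feasibility and the gain condition are retained.

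## I. Introduction

A safety filter allows a learning algorithm to act on a physical system by modifying those inputs that cannot be certified. The PMPSC scheme of Wabersich, Hewing, Carron and Zeilinger [1] provides such a filter for chance constraints under unbounded noise and an inexact model. One tube accounts for the model error and another for the noise. Since their sum is subtracted from the constraints offline, the online problem has the size of a nominal model predictive control (MPC) problem.

This separation requires the model error to stay in a bounded set at every state and input. As [1] points out, the linear regression model used for the design does not have this property. The error is therefore bounded on an outer set around the constraints, and the same bound is assumed to hold beyond it [1, Assumption V.1]. Gaussian noise, however, drives the state out of every compact set. During such an excursion the model error can exceed its bound. The excess persists in the state and can cause violations at later times, when the noise is back inside its tube. A union bound over the past covers this effect, but becomes vacuous as time grows.

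We therefore ask: *does the certificate hold if the model error is bounded only where the bound was computed, and if not, how much is lost?*

*Contributions:* We consider i.i.d. zero-mean noise and a common probability level for states and inputs. For linear model errors and the covariance ellipsoids of [1], nothing is lost, and it suffices to bound the error on the constraint set itself (Theorem IV.1). For nonlinear errors, the certificate can fail almost completely, for any prescribed size of the outer set relative to the constraints (Theorem IV.2).

The main result (Theorem IV.4) bounds the violations caused by earlier excursions, for errors of at most linear growth under a gain condition. With a tail bound on the noise, it yields an explicit risk factor $M(\kappa)$ that is uniform in time. For $\kappa\ge1$ the factor cannot be improved within the tail class, and for Gaussian noise its order of growth cannot be improved uniformly in the dimension (Proposition IV.7). Section V derives a design rule that changes only the offline tightening.

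## II. Related Work

Predictive safety certification was introduced for bounded disturbances in [2]. In that case the state never leaves the constraints, so a local error bound suffices. The stochastic scheme [3] also relies on a worst-case disturbance bound, and the recent filter [4] truncates the Gaussian noise. Unbounded noise is admitted in [1], [5] by propagating a nominal state that is never reset.

For linear systems, Arcari et al. [6] and Balim et al. [7] treat parametric uncertainty together with unbounded noise. They use controllers built around the parameter set. In [6], for instance, a homothetic tube is optimized online and the noise covariance is bounded over all parameters. Theorem IV.1 shows that the simpler filter of [1] is already valid with the covariance of the *nominal* model. Its proof uses the inclusion of a covariance ellipsoid in a Minkowski sum of such ellipsoids, an idea that underlies the correspondence between robust and probabilistic invariance in [8].

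For nonlinear systems, Köhler and Zeilinger [9] derive second-moment tubes for known, globally contracting dynamics. Liu, Jafarpour and Chen [10] obtain sub-Gaussian bounds from a global Lipschitz constant. Concentration bounds for linear systems are given in [11] and, with multiplicative uncertainty, in [12]. Here the nonlinearity is unknown and may be discontinuous, and the exact Gaussian quantile is retained up to an explicit factor in the risk.

The main proof uses a scalar bound on the tube size, as is common in robust MPC [13]. Its probabilistic step is modeled on Loynes' monotonicity argument for queues [14] and on Garsia's proof of the maximal ergodic lemma [15].

## III. Preliminaries and Problem Statement

### A. Notation

For a compact convex set $\mathcal S\ni0$, the support function is $h_{\mathcal S}$ and the gauge is $\|x\|_{\mathcal S}=\inf\{s>0: x\in s\mathcal S\}$. If $\mathcal S$ is symmetric, the gauge is a norm on its span. The Euclidean norm and unit ball are $|\cdot|$ and $\mathbb B$, and $\oplus$ is the Minkowski sum. We write $a_+=\max\{a,0\}$, $\mathrm e$ for Euler's number, and $\chi_n^2$ for a chi-squared variable with $n$ degrees of freedom.

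### B. Problem statement

With $\xi=(x,u)\in\mathbb R^n\times\mathbb R^m$, consider
$$x(k+1)=Ax(k)+Bu(k)+d(\xi(k))+w(k). \tag{1}$$
The model error $d$ is an unknown measurable function. The noise is i.i.d. with zero mean and finite covariance $\Sigma_w$. The constraints form a compact polytope
$$\mathcal C=\mathcal X\times\mathcal U=\{\xi: c_i^\top\xi\le1\ \ \forall i\},$$
and $V_k=\{\xi(k)\notin\mathcal C\}$ is the event of a violation at time $k$.

Fix a gain $K$, and let $A_K=A+BK$ and $Le=(e,Ke)$. The design consists of an error set $\mathcal W$, a model error tube $\mathcal E$, a noise tube $\mathcal R$, and margins
$$\alpha_i\ge h_{\mathcal E}(L^\top c_i),\qquad \beta_i\ge h_{\mathcal R}(L^\top c_i). \tag{2}$$
The tightened set is $\bar{\mathcal C}=\{\zeta:c_i^\top\zeta\le1-\alpha_i-\beta_i\ \forall i\}$. Equality in (2) gives the tightening of [1].

Given a learning input $u_{\mathcal L}(k)$, the filter solves
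$$\begin{aligned}\min\ &|u_{\mathcal L}(k)-v_0-K(x(k)-z_0)|\\ \text{s.t. }& z_0=z(k),\quad z_N\in\mathcal Z_f,\\ &z_{j+1}=Az_j+Bv_j,\quad (z_j,v_j)\in\bar{\mathcal C},\quad 0\le j<N.\end{aligned} \tag{3}$$
Starting from $z(0)=x(0)$, it sets $v(k)=v_0^*$ and $z(k+1)=z_1^*$, and applies $u(k)=v(k)+K(x(k)-z(k))$.

**Assumption III.1 (PMPSC design).**

1. $A_K$ is Schur stable and (3) is feasible at $k=0$. For each $z\in\mathcal Z_f$ there is $v$ with $(z,v)\in\bar{\mathcal C}$ and $Az+Bv\in\mathcal Z_f$.
2. The sets $\mathcal W,\mathcal E,\mathcal R$ are compact, convex and symmetric about the origin. The span of $\mathcal R$ is $A_K$-invariant and contains the noise.
3. For some $\rho\in[0,1)$, all $e\in\operatorname{span}\mathcal E$ and all $\nu\in\operatorname{span}\mathcal W$,
$$\|A_Ke+\nu\|_{\mathcal E}^2\le\rho\|e\|_{\mathcal E}^2+(1-\rho)\|\nu\|_{\mathcal W}^2. \tag{4}$$

Condition (4) is the S-procedure inequality by which $\mathcal E$ is computed in [1, Section V-B]. It implies $A_K\mathcal E\oplus\mathcal W\subseteq\mathcal E$. Shifting the previous solution shows that (3) stays feasible. Hence $\zeta(k)=(z(k),v(k))\in\bar{\mathcal C}$ for all $k$, whatever the learning inputs are.

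As in [1], we split $x-z=e_m+e_s$, where $e_m(0)=e_s(0)=0$ and
$$e_m(k+1)=A_Ke_m(k)+d(\xi(k)),\qquad e_s(k+1)=A_Ke_s(k)+w(k).$$
Thus $\xi=\zeta+L(e_m+e_s)$. The standard noise tube is the covariance ellipsoid
$$\mathcal R=r\Sigma^{1/2}\mathbb B,\qquad \Sigma=A_K\Sigma A_K^\top+\Sigma_w, \tag{5}$$
and $\operatorname{cov}(e_s(k))\preceq\Sigma$ for all $k$.

The following assumption replaces the global error bound.

**Assumption III.2 (Local error bound).** There are $\lambda\ge1$ and $\ell\ge0$ such that
$$\|d(\xi)\|_{\mathcal W}\le1+\ell\,(\|\xi\|_{\mathcal C}-\lambda)_+\quad\text{for all }\xi, \tag{6}$$
and the gain condition $\ell(\alpha_i+\beta_i)\le1$ holds for all $i$.

The error thus lies in $\mathcal W$ on the outer set $\lambda\mathcal C$ and grows at most linearly beyond it. The case treated in [1] is $\ell=0$. If $d(\xi)=\Delta(\xi)\xi$ and each matrix $\Delta(\xi)$ maps $\lambda\mathcal C$ into $\mathcal W$, then (6) holds with $\ell=1/\lambda$. The gain condition then follows from $0\in\bar{\mathcal C}$.

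The goal is to bound $\Pr(V_k)$ for all times and all learning inputs.

## IV. Safety Certification under Local Error Bounds

### A. Linear model errors

We begin with errors that are linear up to a bounded term. This includes the setting of [1], for which $\Delta=0$.

**Theorem IV.1.** Let Assumption III.1 hold with the tube (5). Suppose that $d(\xi)=\Delta\xi+d_0(\xi)$, where $d_0$ takes values in a set $\mathcal W_0$ with $\Delta\mathcal C\oplus\mathcal W_0\subseteq\mathcal W$. Then $\Pr(V_k)\le n/r^2$ for all $k$ and all learning inputs. For Gaussian noise, $\Pr(V_k)\le\Pr(\chi_n^2>r^2)$.

*Proof.* For arbitrary sequences $\zeta_j\in\bar{\mathcal C}$, $\nu_j\in\mathcal W_0$ and $\eta_j\in\mathbb R^n$, define
$$\tilde e_0=0,\qquad \tilde e_{j+1}=A_K\tilde e_j+\Delta\big(\zeta_j+L(\tilde e_j+\eta_j)\big)+\nu_j .$$
By linearity,
$$\tilde e_k+\eta_k=\mu_k(\zeta,\nu)+\sum_{j=0}^kH_{k-j}\eta_j, \tag{7}$$
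where $\mu_k$ does not depend on $\eta$, $H_0=I$, and $H_j=(A_K+\Delta L)^{j-1}\Delta L$ for $j\ge1$.

Suppose that all $\eta_j$ lie in $\mathcal R$. If $\tilde e_j\in\mathcal E$, then the argument of $\Delta$ lies in $\mathcal C$, and hence $\tilde e_{j+1}\in\mathcal E$. Induction gives, for every admissible pair $(\zeta,\nu)$,
$$\mu_k(\zeta,\nu)+\mathcal S_k\subseteq\mathcal E\oplus\mathcal R,\qquad \mathcal S_k=\bigoplus_{j=0}^kH_j\mathcal R. \tag{8}$$

Every closed-loop path satisfies (7) with $\zeta_j=\zeta(j)$, $\nu_j=d_0(\xi(j))$, $\eta_j=e_s(j)$ and $\tilde e_j=e_m(j)$. By (8), a violation at time $k$ therefore requires
$$G=\sum_{j=0}^kH_{k-j}e_s(j)\notin\mathcal S_k.$$
The vector $G$ is a fixed linear function of the noise. Let $\Gamma$ be its covariance. The triangle inequality in $L^2$ yields, for every $c$,
$$r\sqrt{c^\top\Gamma c}\le\sum_{j=0}^kr\sqrt{c^\top H_j\Sigma H_j^\top c}=h_{\mathcal S_k}(c).$$
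Thus $r\Gamma^{1/2}\mathbb B\subseteq\mathcal S_k$. Since $G$ lies in the range of $\Gamma$ almost surely, $\Pr(V_k)\le\Pr(G^\top\Gamma^\dagger G>r^2)$, where $\Gamma^\dagger$ is the pseudoinverse. This quadratic form has mean $\operatorname{rank}\Gamma\le n$. For Gaussian noise it is chi-squared with $\operatorname{rank}\Gamma$ degrees of freedom. Both claims follow. ∎

The error $e_m$ may well leave $\mathcal E$. The certificate survives because the part of $e_m$ driven by the noise can be counted as noise, and the robust design has already reserved room for it.

### B. Failure for nonlinear model errors

A nonlinear error can respond to large excursions while ignoring small ones. This produces a bias for which no room is reserved.

**Theorem IV.2.** Let $n\ge2$, $r>0$, $\lambda\ge1$ and $\varepsilon\in(0,1)$. There is an instance of Assumptions III.1 and III.2 with nondegenerate Gaussian noise, the tube (5), ellipsoids $\mathcal E$ and $\mathcal W$, equality in (2), and a continuous piecewise affine $d$, in which a constant learning input is never modified and
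$$\liminf_{k\to\infty}\Pr(x(k)\notin\mathcal X)\ge1-\varepsilon .$$

*Proof.* Write $x=(x',x_n)$ and let $\iota$ be the last unit vector. Set $a=1/r$, and choose a symmetric polytope $\mathcal P\subset\mathbb R^{n-1}$ with
$$(r+a)\mathbb B\subset\operatorname{int}\mathcal P,\qquad \mathcal P\subseteq(r+2a)\mathbb B.$$
For a standard Gaussian $w'\in\mathbb R^{n-1}$, let $Y=(\|w'\|_{\mathcal P}/\lambda-1)_+$, so that $\mathbb EY>0$. Put
$$b=\max\big\{a,\ (r+\sqrt{2/\varepsilon})/\mathbb EY\big\},$$
and choose $\rho\in(0,1)$ with $b^2(1-\rho)\operatorname{var}(Y)\le1$. Take
$$A=\rho\,\iota\iota^\top,\quad B=(1-\rho)\iota,\quad K=0,\quad \Sigma_w=I-\rho^2\iota\iota^\top,$$
$$\mathcal X=\mathcal P\times[-1-b-r,\ 1+b+r],\qquad \mathcal U=[-1,1].$$
Then $\Sigma=I$. Let $\mathcal E$ be the ellipsoid with semi-axes $(a,\dots,a,b)$, and let $\mathcal W=(1-\rho)\mathcal E$. Since $\|Ae+\nu\|_{\mathcal E}\le\rho\|e\|_{\mathcal E}+(1-\rho)\|\nu\|_{\mathcal W}$, condition (4) follows by convexity of the square.

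The tightened set contains a neighborhood of the origin, and its constraint on $z_n$ is $|z_n|\le1$. The set $\mathcal Z_f=\{0\}\times[-1,1]$ is invariant under $v=z_n$. For $x(0)=\iota$ and $u_{\mathcal L}\equiv1$, the filter gives $z\equiv\iota$ and $u\equiv1$. Finally, let
$$d(\xi)=(1-\rho)\,b\,\max\{1,\|x'\|_{\mathcal P}/\lambda\}\,\iota, \tag{9}$$
which satisfies Assumption III.2 with $\ell=1/\lambda$.

In closed loop,
$$x_n(k+1)=\rho x_n(k)+(1-\rho)(1+b+bY_k)+w_n(k).$$
Here $Y_0=0$, and the $Y_k$ for $k\ge1$ are independent copies of $Y$ that are also independent of $w_n$. The mean of $x_n(k)-(1+b+r)$ therefore tends to $b\,\mathbb EY-r\ge\sqrt{2/\varepsilon}$. Its variance is at most $1+b^2(1-\rho)\operatorname{var}(Y)\le2$. Chebyshev's inequality proves the claim. ∎

**Remark IV.3 (Switching between certified models).** For $\lambda=1$, the constant $1$ in the maximum in (9) can be replaced by $u$ without changing the trajectory. The error then switches continuously between finitely many linear maps that send $\mathcal C$ into $\mathcal W$. Each of these maps, taken alone, is certified by Theorem IV.1.

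### C. A certificate for nonlinear model errors

In the example, excursions occur at one constraint and do harm at another, whose noise margin is small compared with its model error margin. We measure this by
$$\bar\beta=\max_i\beta_i,\qquad \omega=\max_i\frac{\alpha_i}{\beta_i},\qquad \kappa=\ell\,\bar\beta\,\omega, \tag{10}$$
with the convention $0/0=0$. Further, let
$$\vartheta=1+\frac{\lambda-1}{\bar\beta},\qquad t_k=\|e_s(k)\|_{\mathcal R}.$$
The law of $t_k$ depends on neither the model error nor the learner. Under a global error bound, a violation requires $t_k>1$. The main result controls the violations with $t_k<1$.

**Theorem IV.4.** Let Assumptions III.1 and III.2 hold, with $\bar\beta>0$ and $\omega<\infty$. For all $k$ and all learning inputs,
$$2\,\mathbb E\big[(1-t_k)_+\mathbf 1_{V_k}\big]\le\kappa\,\mathbb E\big[(t_k^2-\vartheta^2)_+\big]. \tag{11}$$

*Proof.* Let $\phi(y)=(1+y)^2-1$ for $y\ge0$. Starting from $\sigma_0=0$, define a scalar system driven only by the noise:
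$$\begin{aligned}q_k&=\max_i\{\alpha_i\sigma_k+\beta_i(t_k-1)\},\\ y_k&=\ell\,(q_k+1-\lambda)_+,\\ \phi(\sigma_{k+1})&=\rho\,\phi(\sigma_k)+(1-\rho)\,\phi(y_k).\end{aligned} \tag{12}$$
The gain condition gives $y_k\le\max\{\sigma_k,t_k\}$. By induction, $\sigma_k$ and $y_k$ are at most $\max_{j\le k}t_j$, so all expectations below are finite.

*Step 1: Comparison with the closed loop.* We claim that $\|e_m(k)\|_{\mathcal E}\le1+\sigma_k$. This holds at $k=0$. If it holds at time $k$, then for every $i$,
$$c_i^\top\xi(k)\le(1-\alpha_i-\beta_i)+\alpha_i(1+\sigma_k)+\beta_it_k\le1+q_k .$$
By (6), $\|d(\xi(k))\|_{\mathcal W}\le1+y_k$, and (4) proves the claim at time $k+1$. In particular, $V_k\subseteq\{q_k>0\}$.

*Step 2: A pointwise inequality.* Omitting the time index, we show that
$$\omega\big(\phi(\sigma)-\phi(y)\big)\ge2(1-t)_+\mathbf 1_{\{q>0\}}-\kappa\,(t^2-\vartheta^2)_+ . \tag{13}$$
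Let $i$ attain the maximum defining $q$.

If $t<1$ and $q\le0$, then $y=0$ and the right side vanishes, so (13) holds.

If $t<1$ and $q>0$, then $\alpha_i>0$. Since $\ell\alpha_i\le1$,
$$y\le\ell q\le q/\alpha_i=\sigma-(\beta_i/\alpha_i)(1-t).$$
Hence $\omega(\sigma-y)\ge1-t$, and (13) follows from $\phi'\ge2$.

If $t\ge1$, put $\tau=(t-\vartheta)_+$. Since $\lambda-1\ge\beta_i(\vartheta-1)$, we have $y\le\ell\alpha_i\sigma+\ell\beta_i\tau$. The two coefficients sum to at most one, and $\phi$ is increasing and convex with $\phi(0)=0$. Therefore
$$\phi(y)\le\phi(\sigma)+\ell\bar\beta\,\phi(\tau).$$
Moreover, $\phi(\tau)=\tau(\tau+2)\le\tau(\tau+2\vartheta)=(t^2-\vartheta^2)_+$. Multiplying by $\omega$ gives (13).

*Step 3: Monotonicity in expectation.* Write $\sigma_k=F_k(w(0),\dots,w(k-1))$. Each $F_k$ is convex, by induction. Indeed, $t_k$ is a seminorm of the noise sequence, so $q_k$ and $y_k$ are convex whenever $\sigma_k$ is. Then $1+\sigma_{k+1}$ is a weighted Euclidean norm of the nonnegative convex functions $1+\sigma_k$ and $1+y_k$, and is therefore convex.

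Since $t_0=0$, we have $\sigma_1=0$. If $w(0)=0$, then also $e_s(1)=0$, and (12) restarts at time one:
$$F_{k+1}(0,w(1),\dots,w(k))=F_k(w(1),\dots,w(k)).$$
The noise is i.i.d. with zero mean, so Jensen's inequality in $w(0)$ gives $\mathbb E\phi(\sigma_{k+1})\ge\mathbb E\phi(\sigma_k)$. By (12) and $\rho<1$, this means
$$\mathbb E\phi(y_k)\ge\mathbb E\phi(\sigma_k).$$
The left side of (13) thus has nonpositive expectation. Together with Step 1, this proves (11). ∎

System (12) behaves like a queue. Excursions add to $\sigma$, and each violation inside the noise tube removes an amount at least proportional to $1-t_k$. Inequality (11) is the resulting balance.

To turn it into a probability, let $M(\kappa)\ge1$ be the solution of
$$M\log M-M+1=\kappa. \tag{14}$$
This function is increasing, with $M(0)=1$, $M(1)=\mathrm e$, and $M(\kappa)\sim\kappa/\log\kappa$ as $\kappa\to\infty$.

**Corollary IV.5 (Risk bound).** Let the hypotheses of Theorem IV.4 hold.

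(a) Suppose that $\delta\in(0,1)$ and $\gamma>0$ satisfy
$$\Pr(t_k^2>s)\le\delta\,\mathrm e^{-\gamma(s-1)}\ \ \forall s\ge0,\qquad \mathrm e^\gamma\ge\min\{1/\delta,M(\kappa)\}. \tag{15}$$
Then
$$\Pr(V_k)\le\delta\,M\big(\kappa\,\mathrm e^{-\gamma(\vartheta^2-1)}\big)\le\delta\,M(\kappa).$$

(b) For Gaussian noise, $n\ge2$, the tube (5) and $\delta=\Pr(\chi_n^2>r^2)$,
$$\Pr(V_k)\le\delta\,M\big(\kappa\,\delta^{\vartheta^2-1}\big)\quad\text{for all }k. \tag{16}$$

*Proof.* (a) Let $\kappa'=\kappa\,\mathrm e^{-\gamma(\vartheta^2-1)}$ and $M'=M(\kappa')$. Integrating the tail bound shows that the right side of (11) is at most $\kappa'\delta/\gamma$.

Suppose that $\Pr(V_k)>M'\delta$. Then $M'<1/\delta$, so $\log M'\le\gamma$ by (15). Since $2(1-t)_+\ge(1-t^2)_+$, the left side of (11) is at least
$$\begin{aligned}\int_0^1\Pr(V_k,\ t_k^2\le1-s)\,ds&\ge\int_0^1\big(\Pr(V_k)-\delta\mathrm e^{\gamma s}\big)_+ds\\&>\delta\int_0^{(\log M')/\gamma}(M'-\mathrm e^{\gamma s})\,ds=\frac{\kappa'\delta}{\gamma}.\end{aligned}$$
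This is a contradiction.

(b) Since $\operatorname{cov}(e_s(k))\preceq\Sigma$, the variable $r^2t_k^2$ is a sum of $n$ independent squared standard Gaussians with weights in $[0,1]$. Hence $\Pr(t_k^2>s)\le S(s):=\Pr(\chi_n^2>r^2s)$. For $n\ge2$ the chi-squared density is log-concave, and so is $S$. The tangent to $\log S$ at $s=1$ gives $S(s)\le\delta\mathrm e^{-\gamma(s-1)}$ for some $\gamma$. Setting $s=0$ yields $\mathrm e^{-\gamma}\le\delta$. Thus (15) holds, and (a) implies (16). ∎

If $\kappa\le1$, tubes calibrated by a moment inequality lose nothing.

**Corollary IV.6 (Moment-based tubes).** Let the hypotheses of Theorem IV.4 hold with $\kappa\le1$. Then $\Pr(V_k)\le\mathbb Ef(t_k^2)$ for every convex nondecreasing $f:[0,\infty)\to[0,\infty)$ with $f(1)=1$.

*Proof.* Let $V'=V_k\cup\{t_k>1\}$. By (11),
$$\mathbb E[(t_k^2-1)\mathbf 1_{V'}]=\mathbb E[(t_k^2-1)_+]-\mathbb E[(1-t_k^2)_+\mathbf 1_{V_k}]\ge0.$$
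With a subgradient $a\ge0$ of $f$ at $1$, we obtain $\mathbb Ef(t_k^2)\ge\mathbb E[(1+a(t_k^2-1))\mathbf 1_{V'}]\ge\Pr(V')$. ∎

The choices $f(s)=s$ and $f(s)=\mathrm e^{\gamma(s-1)}$ give the Chebyshev and Chernoff designs.

### D. Discussion: Sharpness of the risk factor

The following proposition is proved in the Appendix.

**Proposition IV.7.** Consider instances satisfying the hypotheses of Theorem IV.4 with $\ell=\lambda=1$.

(a) For every $\kappa_0\ge1$ and $M'<M(\kappa_0)$, there is an instance with $\kappa\le\kappa_0$ that satisfies (15) at all times and has $\Pr(V_k)>M'\delta$ for all large $k$.

(b) There are a constant $c_0$ and a sequence of Gaussian instances of growing dimension, with the tube (5) and $\delta=\Pr(\chi_n^2>r^2)\to0$, such that
$$\kappa\le c_0\,\delta^{-1}\log(1/\delta),\qquad \liminf_{k\to\infty}\Pr(V_k)\ge\tfrac12 .$$

By (a), $M(\kappa_0)$ is the exact worst-case factor in the class (15) for $\kappa_0\ge1$. In particular, the constant $\mathrm e$ cannot be lowered in that class.

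By (16), a Gaussian violation probability of one half requires $\kappa\ge(\frac12-o(1))\,\delta^{-1}\log(1/\delta)$. Part (b) matches this up to a constant. We do not determine the optimal factor for $0<\kappa<1$, or for Gaussian noise at a fixed $\kappa$.

## V. Data-Based Design

Let $d=d_\theta$ depend on an unknown parameter. We condition on the design data, and take the future noise to be independent of these data and of $\theta$.

### A. Linear regression models

Suppose that $d_\theta(\xi)=\Delta_\theta\xi$, and that $\Delta_\theta\mathcal C\subseteq\mathcal W$ with posterior probability at least $p_\theta$. Under Assumption III.1, with Gaussian noise and the tube (5), Theorem IV.1 applies conditionally on each such $\theta$. Therefore
$$\Pr(\xi(k)\in\mathcal C)\ge p_\theta\Pr(\chi_n^2\le r^2)\quad\text{for all }k.$$
This is the product level of [1], obtained without a global error bound and without an outer set.

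### B. Nonlinear models

For nonzero Gaussian noise, $n\ge2$ and a target risk $\delta_0\in(0,1)$, the design proceeds as follows.

*Step 1:* Determine $A$, $B$, $\mathcal W$, $\lambda$ and $\ell>0$ such that (6) holds with posterior probability at least $p_\theta$.

*Step 2:* Compute $K$ and $\mathcal E$ as in [1], and set $\alpha_i=h_{\mathcal E}(L^\top c_i)$.

*Step 3:* Choose the tube (5) with $\Pr(\chi_n^2>r^2)=\delta_0/\mathrm e$, and set $\beta_i^0=h_{\mathcal R}(L^\top c_i)$.

*Step 4:* Use the noise margins
$$\beta_i=\max\Big\{\beta_i^0,\ \ell\,\alpha_i\max_j\beta_j^0\Big\}. \tag{17}$$

*Step 5:* Choose $\mathcal Z_f$, and verify Assumption III.1 and the gain condition.

**Proposition V.1.** If these steps succeed, then $\Pr(\xi(k)\in\mathcal C)\ge p_\theta(1-\delta_0)$ for all $k$ and all learning inputs.

*Proof.* Since $\ell\alpha_i\le1$, we have $\bar\beta=\max_j\beta_j^0>0$. By (17), $\ell\bar\beta\alpha_i\le\beta_i$ for all $i$, so $\kappa\le1$. Conditionally on any $\theta$ for which (6) holds, (16) bounds the risk by $M(1)\,\delta_0/\mathrm e=\delta_0$. ∎

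The new term in (17) is a product of two margins, so for fixed $\ell$ it is of second order in the tube sizes. Alternatively, Step 4 can be omitted if the margins $\beta_i^0$ give a finite $\kappa$. This value does not depend on $r$, so it suffices to use $\delta_0/M(\kappa)$ in Step 3.

## VI. Numerical Example: Cost of the Certificate

We evaluate the bounds for Gaussian noise with $\delta_0=0.01$, $\lambda=1$ and $n=6$, the dimension of the car model in [1]. The entries are rounded values of the formulas, and no simulation is involved.

| Model error | Bound used | Radius $r$ |
|---|---|---|
| Globally bounded | [1] | 4.10 |
| Linear | Theorem IV.1 | 4.10 |
| Nonlinear, $\kappa=1$ | (16) | 4.39 |
| Nonlinear, $\kappa=10$ | (16) | 4.69 |
| Nonlinear, $\kappa=100$ | (16) | 5.06 |
| Bounded on $\mathcal C$ | Union bound, first $10^4$ steps only | 6.19 |

For comparison, the sub-Gaussian ellipsoid of [11, Theorem 2] has radius 4.83 and the Chebyshev ellipsoid has radius 24.5. Both cover wider classes of noise.

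Suppose that $\ell=1$ and that, at $r=4.10$, the constraints have margins $(\alpha_i,\beta_i)$ of two types, $(0.05,\,0.10)$ and $(0.20,\,0.002)$. Then $\kappa=10$. The unchanged filter has risk at most 1% under a linear model error, and at most 8.2% under any error satisfying (6). The procedure of Section V-B restores 1% for all such errors by raising the total tightenings from $0.150$ and $0.202$ to about $0.157$ and $0.221$.

## VII. Conclusion

With covariance ellipsoids as noise tubes, the global error bound in PMPSC is unnecessary for linear plants. For nonlinear plants it cannot simply be dropped, because earlier excursions can cause later violations. Under linear growth, a gain condition and a tail bound, the loss is at most an explicit factor determined by the tightenings, and it can be compensated offline whenever the tightened design remains admissible.

## Appendix

### A. Proof of Proposition IV.7(a)

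The construction uses rare noise impulses, after which $t_k$ passes through its quantiles in decreasing order. We may assume that $M'>1$.

*Impulse profile.* Let $\psi(t)=\kappa_0(t-1)_+-(1-t)_+$. For a positive integer $J$, set $D=\lfloor M'J\rfloor+1$. For $\gamma>\log(D/J)$, define
$$g_j=\big(1+\gamma^{-1}\log(J/j)\big)^{1/2},\qquad 1\le j\le D.$$
Letting first $\gamma\to\infty$ and then $J\to\infty$ gives
$$\frac{2\gamma}{J}\sum_{j=1}^D\psi(g_j)\to\kappa_0\int_0^1\log\frac1s\,ds-\int_1^{M'}\log s\,ds .$$
The limit equals $\kappa_0-(M'\log M'-M'+1)>0$. Fix $J$ and $\gamma\ge\log M(\kappa_0)$ for which the sum is positive. Its terms decrease in $j$, so all its partial sums are positive. We can therefore fix $\epsilon\in(0,1/\kappa_0)$ such that
$$\sum_{i=1}^j(1-\kappa_0\epsilon)^{j-i}\psi(g_i)>0,\qquad 1\le j\le D. \tag{18}$$

*System.* Write $x=(x_0,x')\in\mathbb R\times\mathbb R^D$, and let $\iota$ be the unit vector of the coordinate $x_0$. Take
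$$Ax=(0,x_2,\dots,x_D,0),\quad B=\iota,\quad K=0,\quad \mathcal U=[-1,1].$$
The noise is $w(k)=s_k\,(0,g_1,\dots,g_D)$. The $s_k$ are i.i.d., equal to $\pm1$ with probability $\eta/2$ each and to zero otherwise. Define the polytope $\mathcal X$ by
$$\|x\|_{\mathcal X}=\max_{\beta\in\{\epsilon,\,\kappa_0\epsilon\}}\big\{(1-\beta)|x_0|+\beta\|x'\|_\infty\big\},$$
and set
$$\mathcal W=\mathcal E=[-1,1]\,\iota,\quad \mathcal R=\{0\}\times[-1,1]^D,\quad d(\xi)=\max\{1,\|\xi\|_{\mathcal C}\}\,\iota.$$
With equality in (2), the state margins are $(1-\beta,\beta)$ and the input margins vanish. Hence $\kappa=\kappa_0(1-\epsilon)$. For $x(0)=0$ and $\mathcal Z_f=\{0\}$, both assumptions hold with $\rho=0$ and $\ell=\lambda=1$. The learning input $u_{\mathcal L}\equiv0$ gives $\zeta\equiv0$ and $t_k=\|x'(k)\|_\infty$.

*Tail bound.* The value $t_k$ depends only on the last $D$ signs. If $s_{k-j}$ is the only nonzero one among them, then $t_k=g_j$. Two or more are nonzero with probability at most $D^2\eta^2$, and $t_k\le Dg_1$ always holds. At most $J\mathrm e^{-\gamma(s-1)}$ indices satisfy $g_j^2>s$. For small $\eta$, condition (15) therefore holds at all times with
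$$\delta=\eta J+D^2\eta^2\exp(\gamma D^2g_1^2).$$

*Violations.* Let $\pi_k=\|x(k)\|_{\mathcal X}-1$. Then $x_0(k+1)=1+(\pi_k)_+$, and for $k\ge1$,
$$\pi_k\ge(1-\kappa_0\epsilon)(\pi_{k-1})_++\epsilon\,\psi(t_k).$$
Let $k\ge2D$ and $1\le j\le D$. Suppose that $s_{k-j}$ is the only nonzero sign among $s_{k-2D},\dots,s_{k-1}$. Then $t_{k-j+i}=g_i$ for $1\le i\le j$. Iterating the last inequality and using (18) gives $\pi_k>0$. These $D$ events are disjoint, so
$$\Pr(V_k)\ge D\eta(1-\eta)^{2D-1}.$$
As $\eta\to0$, the ratio of this bound to $\delta$ tends to $D/J>M'$. ∎

### B. Proof of Proposition IV.7(b)

Use the instance of Theorem IV.2 with $n\ge3$, $r^2=2n$, $\lambda=1$ and $\varepsilon=1/2$. It has $\liminf_k\Pr(V_k)\ge1/2$, $\bar\beta\le1$ and $\omega=b/r$. Since $\mathbb EY\le\mathbb E|w'|/r\le1$, we have $b=(r+2)/\mathbb EY$, and hence $\kappa\le2/\mathbb EY$.

If $|w'|^2\ge r^2+9$, then $|w'|\ge r+3/r$, and $\mathcal P\subseteq(r+2/r)\mathbb B$ gives $Y\ge1/(r^2+2)$. Thus
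$$\mathbb EY\ge\frac{\Pr(\chi_{n-1}^2\ge2n+9)}{2n+2}.$$

Let $f_n$ be the density of $\chi_n^2$. On $[2n,\infty)$ we have $(\log f_n)'\le-1/4$ and $(\log f_{n-1})'\ge-1/2$. Consequently,
$$\delta\le4f_n(2n),\qquad \Pr(\chi_{n-1}^2\ge2n+9)\ge2\mathrm e^{-9/2}f_{n-1}(2n).$$
The ratio
$$\frac{f_{n-1}(2n)}{f_n(2n)}=\frac{\Gamma(n/2)}{\sqrt n\,\Gamma((n-1)/2)}$$
tends to $1/\sqrt2$, so $\kappa=O(n/\delta)$. Finally, the Chernoff bound $\delta\le(2/\mathrm e)^{n/2}$ shows that $\delta\to0$ and $n=O(\log(1/\delta))$. ∎
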